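# A universal χ² bound for the compatibility of Gaussian data sets with a common log-concave prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prior-constrained parameter goodness-of-fit statistic PG\* tests whether two data sets agree in a model with $p$ free parameters and $q$ parameters subject to a common prior. For a Gaussian prior its null mean is $p$, whatever the width of the prior. We ask how many degrees of freedom the *shape* of the prior can add. We consider Gaussian data, a linear model, and any log-concave prior which fluctuates according to its own likelihood. We prove that the mean never exceeds $p+2q$. With $\nu=\max(p,2)+2q$, the $p$-value of an observation $t>\nu-2$ is at most $t/(t-\nu+2)$ times that of a $\chi^2_\nu$ variable. For $p\ge1$ the count $p+2q$ is optimal to within one, since the null distribution can approach $\chi^2_{p+2q-1}$. No universal bound exists if log-concavity is weakened to unimodality.

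## 1 Introduction

The parameter goodness-of-fit (PG) test [1] measures the tension between independent data sets by the increase in $\chi^2$ needed to fit them together. Coloma, Maltoni and Schwetz [2] have extended it to data sets which share an external constraint, or prior, on $q$ of their $p+q$ parameters. The extended tests are already used in global neutrino fits [3]. When the data and the prior are Gaussian, the statistic PG\* of Ref. [2] is distributed as

$$
\chi^2_p+\sum_{i=1}^q\rho_i\,(X_i-X_i'),\qquad 0\le\rho_i\le1, \tag{1.1}
$$

with $X_i,X_i'\sim\chi^2_1$ and all terms independent. Its mean is therefore $p$ for a prior of any width, and its tail lies below that of $\chi^2_{p+q}$.

The $\Delta\chi^2$ of a prior need not be a parabola. It may describe an allowed range, a measurement with asymmetric errors, or an exponentially falling likelihood. It is then natural to ask whether the insensitivity of PG\* to the width of the prior extends to its shape. If it does not, how much apparent tension can a correctly specified prior produce?

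We answer this for log-concave priors, that is, for convex $\Delta\chi^2$, keeping the data Gaussian and the model linear. The shape does matter. For $p\ge1$ the null distribution can be arbitrarily close to $\chi^2_{p+2q-1}$, in a situation where eq. (1.1) predicts $\chi^2_p$. Our main result is that little more can happen. The mean and the positive exponential moments of PG\* are bounded by those of $\chi^2_{p+2q}$. For $p\ge2$ so is its tail, up to an explicit factor which tends to one at high significance. Using these bounds requires no covariance matrix and no simulation.

Earlier analytic calibrations of likelihood-based tension statistics rely on Gaussian or uninformative priors [2,4,5]. In particular, Ref. [4] treats a partially informative flat prior by replacing it with a Gaussian. Non-Gaussian cases have been studied numerically, for example in Refs. [6,7].

The closest mathematical result is the concentration of information for log-concave distributions [8,9], which Ref. [10] applies to posteriors. It controls a single $\Delta\chi^2$, and for PG\* it leads to $p+3q$ degrees of freedom (section 4). Our problem differs in that the prior enters PG\* once with a positive sign and twice with a negative sign. To reach $p+2q$ we must use both negative terms. This requires a new inequality, which contains the uncentred upper exponential-moment bound of Ref. [9] as a limiting case.

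The paper is organised as follows. Section 2 states the assumptions. The bound for PG\* is derived in section 3, and two related statistics are treated in section 4. In section 5 we solve a toy experiment which nearly saturates the bounds. Section 6 is a summary, and appendix A covers more than two data sets.

## 2 Setup and test statistics

Let $x=(\theta,\xi)\in\mathbb R^p\times\mathbb R^q$, with $p\ge0$ and $q\ge1$, and let $\bar x=(\bar\theta,\bar\xi)$ be the true value. As in Ref. [2], the data sets $S=A,B$ are described by

$$
\chi^2_S(x)=\chi^2_{S,\min}+(x-\hat x_S)^TV_S^{-1}(x-\hat x_S),\qquad \hat x_S\sim N(\bar x,V_S), \tag{2.1}
$$

with positive definite $V_S$. The constants $\chi^2_{S,\min}$ cancel in every statistic below, so we set them to zero.

For the prior we take

$$
\Delta\chi^2_P(\xi)=U(\xi-\hat\xi_P),\qquad X\equiv\bar\xi-\hat\xi_P\ \text{ has density }\propto e^{-U/2}. \tag{2.2}
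$$

Here $U:\mathbb R^q\to[0,\infty]$ is convex and lower semicontinuous, with $U(0)=0$ and $0<\int e^{-U/2}<\infty$. Kinks, flat pieces and hard walls are allowed. As for every log-concave density, there are constants $a>0$ and $b$ such that

$$
U(z)\ge a|z|-b. \tag{2.3}
$$

The variables $\hat x_A$, $\hat x_B$ and $\hat\xi_P$ are independent.

Eq. (2.2) says that the prior is a measurement which fluctuates according to its own likelihood. For quadratic $U$ this is the null hypothesis of Ref. [2]. By translation invariance, our results also hold if the prior is held fixed and $\bar\xi$ is drawn from it, as in Ref. [4]. They make no claim about a fixed true value lying on a fixed physical boundary.

With $\chi^2_{ABP}=\chi^2_A+\chi^2_B+\Delta\chi^2_P$ and $\chi^2_{SP}=\chi^2_S+\Delta\chi^2_P$, the statistics of Ref. [2] are

$$
\begin{aligned}
\tilde\chi^2_{\rm PG^*}&=\chi^2_{ABP,\min}-\chi^2_{AP,\min}-\chi^2_{BP,\min},\\
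\tilde\chi^2_{\rm PG^+}&=\tilde\chi^2_{\rm PG^*}+\Delta\chi^2_P(\hat\xi_{ABP}),\\
\chi^2_{{\rm PG},ABP}&=\chi^2_{ABP,\min},\\
\chi^2_{\rm LR}&=\chi^2_{ABP,\min}-\min_{\theta_A,\theta_B,\xi}\big[\chi^2_A(\theta_A,\xi)+\chi^2_B(\theta_B,\xi)+\Delta\chi^2_P(\xi)\big].
\end{aligned}\tag{2.4}
$$

The third is the standard PG statistic with the prior counted as a data set. The likelihood ratio in the last line was added in the revised version of Ref. [2].

We write $Q_\nu(t)=\mathbb P(\chi^2_\nu\ge t)$ and $y_+=\max(y,0)$. The symbol $Y_k$ denotes a $\chi^2_k$ variable independent of the other terms in the same expression, with $Y_0=0$.

## 3 The PG\* statistic with a log-concave prior

### 3.1 Reduction to the constrained parameters

Let $L_S$ be the positive symmetric square root of the $\xi\xi$ block of $V_S$, and put $g_S=L_S^{-1}(\hat\xi_S-\bar\xi)\sim N(0,I_q)$. Completing the square gives

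$$
\chi^2_S(\theta,\xi)=|L_S^{-1}(\hat\xi_S-\xi)|^2+\big(\theta-\hat\theta_S(\xi)\big)^TC_S^{-1}\big(\theta-\hat\theta_S(\xi)\big).
$$

Here $\hat\theta_S(\xi)$ is the best fit at fixed $\xi$, and $\hat\theta_S(\bar\xi)\sim N(\bar\theta,C_S)$ is independent of $g_S$. Substituting $\xi=\bar\xi+L_Se$, we obtain

$$
\chi^2_{SP,\min}=f_S\equiv\min_{e\in\mathbb R^q}\big[\,|g_S-e|^2+U(X+L_Se)\,\big]. \tag{3.1}
$$

In the joint fit we fix $\xi=\bar\xi$ and minimise only over $\theta$. The $\theta$ terms then give the standard PG statistic for $\hat\theta_A(\bar\xi)$ and $\hat\theta_B(\bar\xi)$, which is a $\chi^2_p$ variable independent of $(X,g_A,g_B)$. Hence

$$
\chi^2_{ABP,\min}\le Y_p+H,\qquad H\equiv U(X)+|g_A|^2+|g_B|^2, \tag{3.2}
$$

and

$$
\tilde\chi^2_{\rm PG^*}\le Y_p+T,\qquad T\equiv H-f_A-f_B. \tag{3.3}
$$

The vector $(X,g_A,g_B)$ has density proportional to $e^{-H/2}$. Since $0\le f_S\le|g_S|^2+U(X)$, we have $|T|\le H$.

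We shall show that

$$
\mathbb E\,(T+Y_2-u)_+\le\mathbb E\,(\chi^2_{2q+2}-u)_+\qquad\text{for all }u\in\mathbb R. \tag{3.4}
$$

The idea is to increase the errors of both data sets from zero to their actual size. Along this path the left-hand side obeys a parabolic differential inequality, and the right-hand side is a stationary solution of the corresponding equation.

### 3.2 Derivation for a smooth prior

In this subsection $U$ is finite, convex and non-negative, has a Lipschitz gradient, and satisfies eq. (2.3).

For $s\ge0$ we replace $L_S$ by $\sqrt s\,L_S$ in eq. (3.1), keeping $(X,g_A,g_B)$ fixed, and call the resulting statistic $T_s$. It is continuous in $s$, with

$$
T_1=T,\qquad T_0=|g_A|^2+|g_B|^2-U(X). \tag{3.5}
$$

We first work at a fixed $s>0$ and absorb $\sqrt s$ into $L_S$. Let $e_S$ be the unique minimiser in eq. (3.1), and define

$$
z_S=X+L_Se_S,\qquad r_S=g_S-e_S,\qquad w_S=\nabla U(z_S),\qquad c=\sum_S r_S\cdot e_S .
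$$

The condition for a minimum reads $L_Sw_S=2r_S$, so that

$$
w_S\cdot(z_S-X)=2\,r_S\cdot e_S. \tag{3.6}
$$

Both $f_S$ and $z_S$ depend on the random variables only through $y_S=X+L_Sg_S$. They are the Moreau envelope and the proximal map of $U$ for the metric $L_S^{-2}$. Thus $z_S$ is Lipschitz in $y_S$, and $f_S$ is continuously differentiable with gradient $w_S$ [11]. It follows that

$$
\nabla_Xf_S=w_S,\qquad\nabla_{g_S}f_S=2r_S. \tag{3.7}
$$

Differentiating eq. (3.1) with respect to $s$ at the minimiser gives $s\,\partial_sf_S=\frac12w_S\cdot(z_S-X)=r_S\cdot e_S$. Using also $g_S=r_S+e_S$, we find

$$
s\,\partial_sT_s=-c,\qquad T_s=U(X)-\sum_SU(z_S)+\sum_S|e_S|^2+2c. \tag{3.8}
$$

The distribution of $T_s$ has no atoms. Indeed, $|g_A|^2-f_A$ is a supremum of affine functions of $g_A$, hence convex. Its gradient $2e_A$ vanishes only at $g_A=\frac12L_A\nabla U(X)$, so all its level sets have Lebesgue measure zero.

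**Integration by parts.** The main tool is the following vector field on the space of $(X,g_A,g_B)$:

$$
v=\big(\,2X-z_A-z_B,\ \ e_A,\ \ e_B\,\big). \tag{3.9}
$$

It is Lipschitz, and the Jacobians $J_S=\partial z_S/\partial y_S$ exist almost everywhere. Their traces are the effective numbers of fitted parameters familiar from Stein's risk formula [12], and they depend on the prior in a complicated way. However, $\partial e_S/\partial g_S=L_S^{-1}J_SL_S$, so they cancel in the divergence:

$$
\operatorname{div}v=\sum_S(q-\operatorname{tr}J_S)+\sum_S\operatorname{tr}J_S=2q. \tag{3.10}
$$

Next we compute derivatives along $v$. By eq. (3.8),

$$
v\cdot\nabla H=\sum_S\nabla U(X)\cdot(X-z_S)+2\sum_S|e_S|^2+2c=2\,(T_s-c+D), \tag{3.11}
$$

where

$$
D=\frac12\sum_S\big[\nabla U(X)\cdot(X-z_S)-U(X)+2U(z_S)\big].
$$

Convexity gives $\nabla U(X)\cdot(X-z_S)\ge U(X)-U(z_S)$. Therefore $D\ge\frac12\sum_SU(z_S)\ge0$.

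By eqs. (3.6) and (3.7),

$$
\begin{aligned}
v\cdot\nabla(f_A+f_B)&=2c+(w_A+w_B)\cdot(2X-z_A-z_B)\\
&=2c+2\sum_Sw_S\cdot(X-z_S)+M=-2c+M,
\end{aligned}
$$

where $M=(w_A-w_B)\cdot(z_A-z_B)$. The gradient of a convex function is monotone, so $M\ge0$. Subtracting from eq. (3.11) gives

$$
v\cdot\nabla T_s=2T_s+2D-M. \tag{3.12}
$$

For fixed $u$, introduce the functions

$$
\psi(t)=\mathbb E(t+Y_2-u)_+=\begin{cases}2e^{(t-u)/2},&t\le u,\\ t-u+2,&t\ge u,\end{cases}
\qquad \phi(t)=\psi'(t)=\mathbb P(t+Y_2\ge u).
$$

The function $\phi$ is bounded and Lipschitz. For $t\ne u$ it satisfies

$$
\phi'\ge0,\qquad \phi-2\phi'\ge0. \tag{3.13}
$$

The second property is the reason for including $Y_2$ in eq. (3.4).

The divergence of the locally Lipschitz field $v\,\phi(T_s)\,e^{-H/2}$ integrates to zero. There is no boundary term, because $e^{-H/2}$ decays exponentially while all other factors grow at most polynomially. With eqs. (3.10)–(3.12) we get

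$$
0=\mathbb E\big[(2q-T_s+c-D)\,\phi(T_s)+(2T_s+2D-M)\,\phi'(T_s)\big].
$$

The terms containing $D$ and $M$ are $-D(\phi-2\phi')-M\phi'$, which is non-positive by eq. (3.13). Consequently,

$$
-\mathbb E\big[c\,\phi(T_s)\big]\le\mathbb E\big[(2q-T_s)\,\phi(T_s)+2T_s\,\phi'(T_s)\big]. \tag{3.14}
$$

The right-hand side contains the usual Stein operator of the $\chi^2_{2q}$ distribution, see e.g. Ref. [13].

**Comparison with a χ² variable.** Put $n=2q+2$ and

$$
R(s,u)=\mathbb E\,\psi(T_s)=\mathbb E(T_s+Y_2-u)_+ .
$$

Dominated convergence and the absence of atoms give, for $s>0$,

$$
s\,\partial_sR=-\mathbb E[c\,\phi(T_s)],\qquad\partial_uR=-\mathbb E\,\phi(T_s),\qquad\partial_u^2R=\mathbb E\,\phi'(T_s).
$$

One checks separately for $t<u$ and $t>u$ that

$$
(2q-t)\,\phi+2t\,\phi'=2u\,\phi'+(n-u)\,\phi-\psi .
$$

Eq. (3.14) therefore becomes

$$
s\,\partial_sR\le2u\,\partial_u^2R+(u-n)\,\partial_uR-R. \tag{3.15}
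$$

Now let $R_*(u)=\mathbb E(\chi^2_n-u)_+$. For $u>0$ it equals $(n-u)Q_n(u)-2uQ_n'(u)$, and $R_*'=-Q_n$. Hence the right-hand side of eq. (3.15) vanishes for $R_*$. Also $R_*(0)=n$.

The difference $\delta=R-R_*$ is continuous on $[0,1]\times[0,\infty)$. It tends to zero as $u\to\infty$, uniformly in $s$, because $T_s\le H$. By eq. (3.5), $\delta(0,u)\le0$.

Suppose that $\delta$ is positive somewhere. Then it has a positive maximum at a point $(s_0,u_0)$ with $s_0>0$, and $\partial_s\delta\ge0$ there. There are two cases.

- If $u_0>0$, then $\partial_u\delta=0$ and $\partial^2_u\delta\le0$. Eq. (3.15) gives $s_0\,\partial_s\delta\le-\delta<0$.
- If $u_0=0$, we use $-\partial_uR\le1$. Eq. (3.15) gives $s_0\,\partial_s\delta\le n-R=-\delta<0$.

Both cases are contradictory, so $\delta\le0$. Setting $s=1$ proves eq. (3.4) for $u\ge0$. For $u<0$ we have $R(1,u)\le R(1,0)-u\le n-u=R_*(u)$, which completes the smooth case.

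### 3.3 Generalisation to an arbitrary log-concave prior

For a general $U$ as in section 2 and $0<\epsilon\le1$, define

$$
U_\epsilon(y)=\min_z\big[U(z)+|y-z|^2/\epsilon\big].
$$

This function is finite, convex and non-negative, and has a Lipschitz gradient [11]. It satisfies $U_\epsilon(y)\ge a|y|-b-a^2/4$ and increases pointwise to $U$ as $\epsilon\to0$. By dominated convergence, the normalised densities proportional to $e^{-U_\epsilon/2}$ converge pointwise to the density of $X$.

Since $U_\epsilon\le U$, the minima (3.1) computed with $U_\epsilon$ are at most $f_S$. The corresponding statistic is thus at least $T-[U(X)-U_\epsilon(X)]$, which tends to $T$ wherever $U(X)<\infty$. We write eq. (3.4) for $U_\epsilon$ as an integral against the joint density and apply Fatou's lemma. This establishes eq. (3.4) for every log-concave prior.

### 3.4 Mean value and $p$-values

Eq. (3.4) is equivalent to $\mathbb E\,\Psi(T+Y_2)\le\mathbb E\,\Psi(\chi^2_{2q+2})$ for all increasing convex $\Psi$. For $\Psi(t)=t$ and $\Psi(t)=e^{\lambda t}$, the contribution of $Y_2$ can be subtracted or divided out. The mean and the positive exponential moments of $T$ are therefore at most those of $\chi^2_{2q}$.

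For the tail, let $m=\max(p,2)$, $\nu=m+2q$ and $W=T+Y_{m-2}$. By eq. (3.3), $\tilde\chi^2_{\rm PG^*}$ is stochastically smaller than $W+Y_2$. Take $u=t$ in the definitions of $\psi$ and $\phi$, and note that $2\phi\le\psi$. Applying eq. (3.4) conditionally on $Y_{m-2}$, we obtain

$$
\mathbb P(W+Y_2\ge t)=\mathbb E\,\phi(W)\le\tfrac12\,\mathbb E\,\psi(W)\le\tfrac12\,\mathbb E(\chi^2_\nu-t)_+=\tfrac12\int_t^\infty Q_\nu(y)\,dy .
$$

On $[t,\infty)$ the logarithmic derivative of the $\chi^2_\nu$ density is at most $-\kappa$, where $\kappa=(t-\nu+2)/(2t)$. For $t>\nu-2$ this gives $Q_\nu(t+y)\le Q_\nu(t)e^{-\kappa y}$ for $y\ge0$, so the last integral is at most $Q_\nu(t)/\kappa$. Together with eq. (3.3), we have proved the following.

**Main result.** *Under the assumptions of section 2, for all covariance matrices $V_A,V_B$ and every log-concave prior,*

$$
\mathbb E\big[\tilde\chi^2_{\rm PG^*}\big]\le p+2q,\qquad
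\mathbb E\big[e^{\lambda\tilde\chi^2_{\rm PG^*}}\big]\le(1-2\lambda)^{-(p+2q)/2}\quad(0\le\lambda<\tfrac12). \tag{3.16}
$$

*Moreover, with $\nu=\max(p,2)+2q$ and for $t>\nu-2$,*

$$
\boxed{\ \mathbb P\big(\tilde\chi^2_{\rm PG^*}\ge t\big)\le\frac12\int_t^\infty Q_\nu(y)\,dy\le\frac{t}{t-\nu+2}\;Q_\nu(t).\ } \tag{3.17}
$$

For example, for $q=1$ and $p\le2$, an observed value $t>2$ has a $p$-value of at most $(2+t/2)\,e^{-t/2}$.

**Limiting cases: precise and imprecise data.** Inequality (3.4) is saturated in two opposite regimes. For a flat prior and $s\to0$ we have $T_s\to|g_A|^2+|g_B|^2$, and all $2q$ degrees of freedom come from the data.

For $s\to\infty$ we have $f_S\to|g_S|^2$ and $T_s\to U(X)$. This is exactly $\chi^2_{2q}$ for a product of exponential densities, and now all $2q$ degrees of freedom come from the prior. For general $U$, the same limit gives $\mathbb E\,e^{\lambda U(X)}\le(1-2\lambda)^{-q}$, which is known from Theorem 4.1 and Corollary 4.5 of Ref. [9].

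Eq. (3.4) shows that at intermediate precision the data and the prior together still contribute no more than $2q$. Taking means with $L_A=L_B$ also gives a simple statement about a single fit:

$$
\mathbb E\,f_A\ge\tfrac12\,\mathbb E\,U(X). \tag{3.18}
$$

The exponential case shows that the constant $\frac12$ cannot be improved.

## 4 The likelihood-ratio and three-set statistics

The statistics $\chi^2_{\rm LR}$ and $\chi^2_{{\rm PG},ABP}$ can be bounded by standard methods. We need a distributional form of information concentration:

$$
\mathbb P\big(U(X)\ge t\big)\le Q_{2q}(t). \tag{4.1}
$$

We include the short argument. By the Brunn–Minkowski inequality, $\omega(t)=\operatorname{Vol}\{U\le t\}^{1/q}$ is concave on $[0,\infty)$. It is also non-negative and non-decreasing. Apart from a possible atom at zero, $U(X)$ has density proportional to $\omega^{q-1}\omega'e^{-t/2}$. Its ratio to the $\chi^2_{2q}$ density is proportional to $(\omega/t)^{q-1}\omega'$, which is non-increasing. This implies eq. (4.1).

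Eqs. (3.2) and (4.1) immediately give

$$
\mathbb P\big(\chi^2_{{\rm PG},ABP}\ge t\big)\le Q_{p+4q}(t). \tag{4.2}
$$

For the likelihood ratio we condition on the data, as in Ref. [10]. Given $y_A$ and $y_B$, the vector $X$ has density proportional to $e^{-K/2}$, with the convex function

$$
K(z)=U(z)+\sum_S|L_S^{-1}(y_S-z)|^2 .
$$

Eq. (3.2) says that $\chi^2_{\rm LR}\le Y_p+K(X)-\min K$. Applying eq. (4.1) to $K-\min K$ gives

$$
\mathbb P\big(\chi^2_{\rm LR}\ge t\big)\le Q_{p+2q}(t). \tag{4.3}
$$

The same method applies to PG\* if we discard $f_B\ge0$ and condition on $y_A$ alone. It yields

$$
\mathbb P\big(\tilde\chi^2_{\rm PG^*}\ge t\big)\le Q_{p+3q}(t). \tag{4.4}
$$

This is preferable to eq. (3.17) when $p+q\le2$. For $p\ge2$ it costs $q$ more degrees of freedom.

## 5 A solvable toy experiment

### 5.1 Definition

Let $p\ge1$ and $\ell(\xi)=\xi_1+\dots+\xi_q$. Each data set measures every $\xi_i$ with variance $\sigma^2$, and $\theta_2,\dots,\theta_p$ with unit variance. In addition, $A$ measures $\theta_1+\ell(\xi)$ and $B$ measures $\theta_1$, each with variance $\tau/2$. All errors are independent and Gaussian, so eq. (2.1) holds with $L_S=\sigma I_q$.

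For large $\sigma$, neither data set alone is informative about $\xi$. Together they measure $\ell(\xi)$ with variance $\tau$. Writing $z=\xi-\hat\xi_P$, we have

$$
\min_\theta\chi^2_{ABP}=Y_{p-1}+\sum_S\Big|g_S-\frac{z-X}{\sigma}\Big|^2+\frac{(\ell(z)-y)^2}{\tau}+U(z),
$$

where $y=\ell(X)+\sqrt\tau\,\gamma$ and $\gamma$ is an independent standard normal variable.

Fix the random variables and let $\sigma\to\infty$. Comparison with the point $z=X$ shows that the minimisers of all fits stay in a fixed sublevel set of $U$, which is bounded. On this set the terms containing $g_S$ converge uniformly to $|g_S|^2$. Hence $f_S\to|g_S|^2$, and

$$
\tilde\chi^2_{\rm PG^*}\ \to\ Y_{p-1}+h_\tau(y),\qquad h_\tau(y)=\min_z\Big[\frac{(\ell(z)-y)^2}{\tau}+U(z)\Big]. \tag{5.1}
$$

The statistic $\chi^2_{\rm LR}$ has the same limit. The limit of $\chi^2_{{\rm PG},ABP}$ contains in addition the independent term $|g_A|^2+|g_B|^2$.

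### 5.2 Results for exponential priors

Take $q$ independent one-sided exponential priors: $U(z)=2\ell(z)$ if all $z_i\ge0$, and $U=\infty$ otherwise. The minimum in eq. (5.1) is attained at $\ell(z)=(y-\tau)_+$, and

$$
h_\tau(y)=2y-\tau+(\tau-y)_+^2/\tau. \tag{5.2}
$$

As $\tau\to0$, both $h_\tau(y)$ and the prior term at the joint best fit tend to $2\ell(X)\sim\chi^2_{2q}$. This gives the last column of table 1.

| Statistic | Gaussian prior [2] | Bound for all log-concave priors | Toy limit |
|---|---|---|---|
| $\tilde\chi^2_{\rm PG^*}$ | eq. (1.1), mean $p$ | eqs. (3.16), (3.17) | $\chi^2_{p+2q-1}$ |
| $\chi^2_{\rm LR}$ | $\chi^2_p$ | $\chi^2_{p+2q}$ | $\chi^2_{p+2q-1}$ |
| $\chi^2_{{\rm PG},ABP}$ | $\chi^2_{p+2q}$ | $\chi^2_{p+4q}$ | $\chi^2_{p+4q-1}$ |
| $\tilde\chi^2_{\rm PG^+}$ | generalised $\chi^2$ | no $\chi^2$ bound | $Y_{p-1}+2Y_{2q}$ |

*Table 1: Null distributions and bounds for $p\ge1$. The toy limit is $\sigma\to\infty$ followed by $\tau\to0$, with exponential priors.*

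Any universal bound on the tail of PG\* must therefore be at least $Q_{p+2q-1}(t)$. Thus eq. (3.16) for $p\ge1$, and eq. (3.17) for $p\ge2$, are optimal to within one degree of freedom. The same holds for eqs. (4.2) and (4.3) when $p\ge1$. For PG⁺ the limiting tail decays with exponent $t/4$, so no ordinary $\chi^2$ distribution bounds it.

In this experiment the correlations $\rho_i$ in eq. (1.1) tend to zero, whichever fixed covariance matrix is assigned to the prior. The Gaussian formula thus predicts $\chi^2_p$. Small $\rho_i$ alone do not justify that approximation for a non-Gaussian prior.

As an illustration, take $p=2$, $q=3$ and the level $0.27\%$. The $\chi^2_2$ threshold is $11.8$, and in the toy limit it is exceeded in more than $10\%$ of experiments although the model is true. No threshold below $21.8$ can be valid for all log-concave priors. Eq. (3.17) shows that $24.2$ is always valid.

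**The last degree of freedom.** For $q=1$, eq. (5.2) and the substitution $X=\sqrt\tau\,\eta$ give

$$
\mathbb E\,h_\tau(y)=2-\tau+\sqrt\tau\int_0^\infty\mathbb E\,(\sqrt\tau-\eta-\gamma)_+^2\,e^{-\sqrt\tau\,\eta}\,d\eta
=2+\frac13\sqrt{\frac{2\tau}{\pi}}+o(\sqrt\tau).
$$

This exceeds $2$ for small $\tau>0$. Since $\tilde\chi^2_{\rm PG^*}\ge-f_B\ge-H$, Fatou's lemma applies to eq. (5.1). It follows that $\mathbb E[\tilde\chi^2_{\rm PG^*}]>p+1$ for some finite $\sigma$. Hence, for $q=1$ and $p\ge1$, the value $p+2$ is the smallest integer for which eq. (3.16) holds.

### 5.3 Results for heavy-tailed priors

Log-concavity cannot be replaced by unimodality, even for symmetric priors. Take $q=1$ and a density proportional to $(1+|z|)^{-1-\alpha}$ with $\alpha>0$, so that $U(z)=2(1+\alpha)\ln(1+|z|)$.

The derivation of eq. (5.1) still applies, since it used only that the sublevel sets of $U$ are compact and that $\min U=0$. By continuity of $U$, we have $h_\tau(y)\to U(X)$ as $\tau\to0$. The variable $\ln(1+|X|)$ is exponential with rate $\alpha$, so the limiting distribution of PG\* is that of

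$$
Y_{p-1}+\Big(1+\frac1\alpha\Big)\,Y_2 .
$$

For any fixed threshold, the probability of rejecting the true model approaches one as $\alpha\to0$.

## 6 Summary

We have studied how the shape of a common prior affects the compatibility test of two Gaussian data sets in a linear model. For a Gaussian prior the mean of PG\* is $p$. For a correctly specified log-concave prior it is at most $p+2q$, and eq. (3.17) gives a conservative $p$-value from the three $\chi^2$ minima and the numbers $p$ and $q$ alone. For $p\ge1$, exponential priors reach $p+2q-1$ degrees of freedom in a limit where the two data sets jointly resolve a degeneracy. Unimodal priors with heavy tails admit no universal bound.

Two points remain open. For $q\ge2$ we do not know whether the last degree of freedom is needed. For $p<2$ we do not know whether eq. (3.17) holds with $\nu=p+2q$, although the moment bounds (3.16) do.

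## A More than two data sets

For $N\ge2$ independent data sets of the form (2.1), Ref. [2] defines

$$
\tilde\chi^2_{\rm PG^*}=\min_{\theta,\xi}\Big[\sum_{S=1}^N\chi^2_S+\Delta\chi^2_P\Big]-\sum_{S=1}^N\chi^2_{SP,\min}.
$$

We fix $\xi=\bar\xi$ in the first term as in section 3.1, and discard $f_S\ge0$ for $S\ge3$. This gives

$$
\tilde\chi^2_{\rm PG^*}\le T+Y_{(N-1)p}+\sum_{S\ge3}|g_S|^2,
$$

where $T$ is built from the first two data sets and the three terms are independent. Eqs. (3.16) and (3.17) therefore hold with $p$ replaced by $(N-1)p+(N-2)q$. In particular, the mean is at most $(N-1)(p+q)+q$.

Conversely, take a flat prior on a ball whose radius tends to infinity. With probability tending to one, all unconstrained best fits for $\xi$ lie inside the ball. PG\* then equals the standard PG statistic, which has $(N-1)(p+q)$ degrees of freedom. For every $N$, the count $(N-1)(p+q)+q$ thus exceeds the optimal one by at most $q$.
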